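# Optimizing the Spectral Radius of Well-Scaled Product Families in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A product family consists of the nonnegative $n\times n$ matrices whose rows are chosen independently from given sets. Let these sets be finite, with $N$ vectors in total and sparse input size $m$. We give a randomized method that finds the maximal or the minimal spectral radius, and a corresponding matrix, with relative accuracy $\epsilon$ in $Nm\cdot\mathrm{polylog}(N\kappa/\epsilon)$ arithmetic operations. It assumes that the optimality equation has a positive eigenvector whose entries differ by at most a given factor $\kappa$. For $m=O(n)$ and polynomial $\kappa$, the cost is $n^2$ up to logarithms, against about $n^{2.37}$ for general linear programming. The same bound holds for all discounted Markov decision processes, with $\kappa=2/(1-\gamma)$. We also prove that a damped spectral simplex method approximates the maximal spectral radius of any finite product family in polynomially many pivots. Both results follow from a bound on minors associated with M-matrices.

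**Keywords:** nonnegative matrix, spectral radius, product family, spectral simplex method, M-matrix, interior-point method, Markov decision process

**AMS 2020 subject classification:** 15B48, 90C51, 90C40, 65F08.

## 1 Introduction

In this paper we study the cost of optimizing the spectral radius over a family of nonnegative matrices with independent rows. Blondel and Nesterov [5] and Nesterov and Protasov [19] showed that this nonconvex problem is tractable, and that its optimal values are the joint and the lower spectral radii of the family. Two methods were proposed in [19]. The spectral simplex method works with one matrix of the family at a time. It preserves sparsity and is fast in practice [11, 22], but it comes with no polynomial bound, and its close relative, policy iteration, can take exponential time [14]. The two-level method is polynomial, but it hands the problem to a general convex solver. So do the methods of [3, 4] that have polynomial guarantees.

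This leaves a large gap. The Perron root of one well-scaled matrix can be computed in nearly linear time [1]. For a family with $N$ candidate rows and input size $m$, the best high-accuracy bounds known to us come from general linear programming. Up to logarithms, they are $N^{2.372}$ with current matrix multiplication [10], $\sqrt n\,(m+n^2)$ [16], and $Nn+n^{2.5}$ [6]. The situation is the same for Markov decision processes with discount factor close to one. If every candidate row has a single nonzero entry, the Newton systems are symmetric M-matrices and faster methods exist [12]. This property is lost already with two nonzero entries.

We show that, near the central path, the Newton systems still have a useful structure. In Section 2 we split the rows of an M-matrix $L$ into parts, collect the parts in a matrix $Z$, and bound all minors of $ZL^{-1}$ under two sign conditions. The bound does not depend on the size of the entries, and it forces the singular values to decay. In Section 3 we use this decay to solve linear systems. Section 4 contains the two methods. The first is a damped spectral simplex method for maximization, with a polynomial bound on the number of pivots (Theorem 2). The second solves both the maximization and the minimization problem, under Assumption 1 below, in $Nm$ operations up to logarithms (Theorem 3). This is our main result. It uses no fast matrix multiplication. For well-scaled families it improves the bounds above, for instance, whenever $N=O(n)$ and $m\le n^{1.37}$. Section 5 gives applications to Markov decision processes and to graphs. We make no claim about the undamped spectral simplex method.

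We now fix the notation. Let $J=J_1\cup\dots\cup J_n$ be a partition of a finite set into nonempty classes. Put $\nu_i=|J_i|$ and $N=|J|$, and write $i(a)=i$ for $a\in J_i$. For each $a\in J$ we are given a vector $f_a\in\mathbb R^n_+$. The *product family* $\mathcal M$ consists of all matrices whose $i$th row belongs to $\{f_a: a\in J_i\}$. Its *size* $m$ is $N$ plus the total number of nonzero entries of the $f_a$. Denote
$$
\rho^*=\max_{A\in\mathcal M}\rho(A),\qquad \rho_*=\min_{A\in\mathcal M}\rho(A),
$$
$$
F^*(v)_i=\max_{a\in J_i}\langle f_a,v\rangle,\qquad F_*(v)_i=\min_{a\in J_i}\langle f_a,v\rangle .
$$
The vector of ones is $e$, the coordinate vectors are $e_i$, and vector inequalities are entrywise. We write $\|\cdot\|$ for the Euclidean and the spectral norms, and $\sigma_1\ge\sigma_2\ge\dots$ for singular values. We often use the Collatz–Wielandt inequalities.

**Lemma 1** (see [19, Lemma 1]) *Let $A$ be nonnegative and $v>0$. If $Av\le\lambda v$, then $\rho(A)\le\lambda$. If $Av\ge\lambda v$, then $\rho(A)\ge\lambda$. Both statements also hold with strict inequalities.*

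Let $F=F^*$ for maximization and $F=F_*$ for minimization. Theorem 3 needs the following.

**Assumption 1** *We are given $\kappa\ge 2$ such that $F(u)=\rho u$ for some $\rho>0$ and some unknown $u\in[1/\kappa,1]^n$.*

By Lemma 1, this $\rho$ equals $\rho^*$ or $\rho_*$, respectively. A positive eigenvector exists, for example, when all matrices of $\mathcal M$ are irreducible. Indeed, one can take the Perron vector of an optimal matrix, since otherwise a change of one row would strictly improve the spectral radius.

We count arithmetic operations on real numbers. The symbol $\tilde O$ hides a fixed power of $\ln(N\kappa/(\epsilon\delta))$, where $\epsilon,\delta\in(0,\frac12)$ are the accuracy and the failure probability. By *well-scaled* we mean that $\ln\kappa$ is polylogarithmic in $N$. A logarithmic dependence on the scaling of the Perron vector is present in [1] even for one matrix. If $\kappa$ is exponentially large, our bound remains polynomial, but it is no longer nearly quadratic.

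## 2 Minors of split M-matrices

Let $Z$ be a matrix with rows $z_a\in\mathbb R^n$, indexed by a partitioned set $J$ as above. Its *aggregate* is the $n\times n$ matrix $L$ with rows $L_i=\sum_{a\in J_i}z_a$. We call $Z$ a *split M-matrix* if
$$
(z_a)_j\le0\ \text{ for } j\ne i(a),\qquad Zu\ge0\ \text{ for some } u>0,\qquad L^Te>0. \tag{2.1}
$$
Then $L$ has a positive diagonal and is strictly diagonally dominant by columns. In particular, it is invertible.

**Theorem 1** *If $Z$ is a split M-matrix with aggregate $L$, then every minor of order $k$ of $ZL^{-1}$ is at most $8^k$ in absolute value.*

**Proof:**
Multiplying $Z$ on the right by $\operatorname{diag}(u)$ preserves (2.1) and does not change $ZL^{-1}$. So assume $u=e$.

Consider the minor with row set $S\subset J$ and column set $T\subset\{1,\dots,n\}$, where $|S|=|T|=k$. Let $\hat L$ be obtained from $L$ by replacing the rows with indices in $T$ by the vectors $z_a$, $a\in S$. For $i\notin T$, the $i$th row of $\hat LL^{-1}$ is $e_i$. Hence the minor equals $\pm\det\hat L/\det L$.

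First we reduce the dimension. Let $l\notin T\cup i(S)$. Delete the class $J_l$, replace every other $z_a$ by
$$
z_a-\frac{(z_a)_l}{L_{ll}}\,L_l ,
$$
and delete the $l$th coordinate, which is now zero. We have added a nonnegative multiple of $L_l$ to $z_a$. Therefore its entries outside position $i(a)$ remain nonpositive, and their total with the remaining entry is still nonnegative. The new aggregate is the Schur complement of $L_{ll}$ in $L$. If $c=L^Te$, its column sums are $c_j-c_lL_{lj}/L_{ll}\ge c_j>0$. Thus (2.1) is preserved with $u=e$.

The row $L_l$ is present in both $L$ and $\hat L$, so this operation divides both determinants by $L_{ll}$. Repeating it, we may assume that $n\le2k$.

Put $e_0=0$. By (2.1), we can write
$$
z_a=\sum_{j\in\{0,\dots,n\}\setminus\{i(a)\}}w_{aj}\,(e_{i(a)}-e_j),\qquad w_{aj}\ge0,
$$
where $w_{a0}=\langle z_a,e\rangle$. Consider the undirected multigraph on $\{0,\dots,n\}$ that has, for each pair $(a,j)$, an edge between $i(a)$ and $j$ with label $a$ and weight $w_{aj}$. The weight of a spanning tree is the product of the weights of its edges. By the matrix-tree theorem, the total weight of the spanning trees is $\det\Lambda$, where
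$$
\Lambda=\sum_{a,j}w_{aj}\,(e_{i(a)}-e_j)(e_{i(a)}-e_j)^T .
$$

Expand $\det\hat L$ by linearity in each row. In every term, a row $z_a$ selects an edge with label $a$, and a row $L_i$ selects an edge with label in $J_i$. The term vanishes unless the selected edges form a spanning tree, and then it equals the weight of that tree up to sign.

Each label occurs at most twice in such a tree. So, given the tree, each of the $k$ rows $z_a$ has at most two possible selections. Once these are fixed, the labels determine the selections of the other rows. Hence
$$
|\det\hat L|\le2^k\det\Lambda . \tag{2.2}
$$

On the other hand, $L=\sum_{a,j}w_{aj}\,e_{i(a)}(e_{i(a)}-e_j)^T$. This gives
$$
L+L^T=\Lambda+\operatorname{diag}(L^Te)\succ\Lambda\succeq0 .
$$
Put $H=\frac12(L+L^T)$. Then $L=H^{1/2}(I+K)H^{1/2}$ with a skew-symmetric $K$, and $\det(I+K)\ge1$. Therefore
$$
\det L\ge\det H\ge2^{-n}\det\Lambda\ge4^{-k}\det\Lambda .
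$$
It remains to use (2.2). □

The step $\det L\ge\det H$ is the Ostrowski–Taussky inequality. For an undirected electrical network, the entries of $ZL^{-1}$ are currents, and their relation to spanning trees goes back to Kirchhoff (see [7]). The case $k=1$ is close to the entrywise perturbation theory of Markov chains [20]. Here we need all $k$, with no symmetry. The passage from minors to singular values made below is familiar in discrepancy theory [17].

**Corollary 1** *Let $Z$ be a split M-matrix with $N$ rows, and let $P=\operatorname{diag}(\nu)^{-1/2}L$. Then*
$$
1\le\sigma_k(ZP^{-1})\le\frac{22N}{k},\qquad k=1,\dots,n .
$$

**Proof:**
By the Cauchy–Schwarz inequality, $\langle L_i,h\rangle^2\le\nu_i\sum_{a\in J_i}\langle z_a,h\rangle^2$. Thus $\|Ph\|\le\|Zh\|$, which is the lower bound.

The sum of squares of all minors of order $k$ is the $k$th elementary symmetric function of the squared singular values. Since $ZP^{-1}=ZL^{-1}\operatorname{diag}(\nu)^{1/2}$, Theorem 1 yields
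$$
\sigma_k^{2k}\le64^k\binom Nk\sum_{|T|=k}\ \prod_{j\in T}\nu_j\le64^k\Big(\frac{N^k}{k!}\Big)^2 .
$$
Finally, $k!\ge(k/2.75)^k$. □

## 3 Linear systems with decaying singular values

Systems with the aggregate $L$ are cheap. The next statement is the nearly linear time solvability of directed Laplacian systems [8, 9]. See [1] for a formulation for general M-matrices.

**Lemma 2** ([1, 8, 9]) *Let $L$ be an $n\times n$ matrix with nonpositive off-diagonal entries and $L^Te\ge e$. Suppose it has $O(m)$ nonzero entries, each of modulus at most $K$. Given $b$ and $\eta,\delta\in(0,\frac12)$, one can find with probability at least $1-\delta$ a vector $h$ with $\|h-L^{-1}b\|\le\eta\|b\|$, in $m\ln^{O(1)}(nK/(\eta\delta))$ operations. The same holds for $L^T$.*

Corollary 1 bounds the condition number of $ZP^{-1}$ only by $O(N)$. However, just $O(\sqrt N)$ singular values exceed $\sqrt N$. Spielman and Woo [24] used a spectral decay of this kind for tree preconditioners. We remove the large singular values by a randomized Hadamard sketch [2]. This technique is known (see [13]), and we include a proof of the form we need.

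**Lemma 3** *Fix constants $c_1,c_2>0$. Let $R$ have $n\le N$ columns and at most $3N$ rows, with $c_1\le\sigma_k(R)\le c_2N/k$ for all $k\le n$. Given $g$, one can find with probability at least $1-\delta$ a vector $y$ such that*
$$
\|y-(R^TR)^{-1}g\|\le\epsilon\|g\|,
$$
*using $\tilde O(\sqrt N)$ products with $R$ and $R^T$ and $\tilde O(N^{3/2})$ other operations. Each product may have an error of $\eta$ times the norm of its argument, for a suitable $\eta=(\epsilon\delta/N)^{O(1)}$.*

**Proof:**
Add zero rows to $R$ so that their total number $N'=O(N)$ is a power of two. Put $T=R^TR$ and $U=R(T+NI)^{-1/2}$. Then $\|U\|\le1$, and its Frobenius norm satisfies
$$
\|U\|_F^2=\sum_k\frac{\sigma_k^2}{\sigma_k^2+N}\le\sum_k\min\Big\{1,\frac{c_2^2N}{k^2}\Big\}=O(\sqrt N).
$$

Let $W$ be the orthogonal Walsh–Hadamard matrix of order $N'$ with its columns multiplied by independent random signs. Apply Hoeffding's inequality to each entry of $WU$. With probability at least $1-\delta/2$, every row of $WU$ has squared norm at most $D/N'$, where $D=O(\sqrt N\ln(N/\delta))$.

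Let $E$ consist of $r$ independent uniformly chosen rows of $W$, multiplied by $\sqrt{N'/r}$. Then $U^TE^TEU$ is an average of $r$ independent positive semidefinite matrices with norm at most $D$ and mean $U^TU\preceq I$. By the matrix Bernstein inequality [25], it differs from $U^TU$ by more than $\frac12$ in norm with probability at most $2n\exp(-\Omega(r/D))$. Choose $r=\tilde O(\sqrt N)$ to make this at most $\delta/2$. Then $Q=NI+R^TE^TER$ satisfies
$$
\tfrac12(T+NI)\preceq Q\preceq\tfrac32(T+NI).
$$
Since $T\succeq c_1^2I$, the spectrum of $Q^{-1}T$ lies in $[\alpha,2]$, where $\alpha=2c_1^2/(3(c_1^2+N))$.

By the Woodbury identity,
$$
Q^{-1}=\tfrac1N\big(I-R^TE^TG^{-1}ER\big),\qquad G=NI+ERR^TE^T .
$$
A product with $E$ or $E^T$ costs $\tilde O(N)$. We form the $r\times r$ matrix $G$ using $2r$ products with $R$ and $R^T$, and invert it in $O(r^3)$ operations. After that, a product with $Q^{-1}$ costs two such products and $\tilde O(N)$ other operations.

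Now run the heavy-ball method [21] from $y_{-1}=y_0=0$:
$$
y_{j+1}=y_j+\tfrac12(1+\beta)^2\,Q^{-1}(g-Ty_j)+\beta^2(y_j-y_{j-1}),\qquad \beta=\frac{\sqrt2-\sqrt\alpha}{\sqrt2+\sqrt\alpha}.
$$
The operator $Q^{-1}T$ is self-adjoint in the scalar product defined by $Q$. For each eigenvalue in $[\alpha,2]$, both characteristic roots of the error recurrence have modulus $\beta$. Hence, in the corresponding norm, $l$ steps multiply the initial error by $O(l\beta^l)$. Since $1-\beta=\Omega(N^{-1/2})$, we need $\tilde O(\sqrt N)$ steps.

For the same reason, a perturbation of one step is multiplied by at most $(l+1)\beta^l$ after $l$ further steps. All perturbations together therefore contribute at most $(1-\beta)^{-2}=O(N)$ times the largest one. The matrices $T,Q,G$ and their inverses have norms $N^{O(1)}$. So inexact products, including those used to form $G$, perturb step $j$ by at most $\eta(N/\delta)^{O(1)}(\|g\|+\|y_j\|)$. For the stated $\eta$, induction gives $\|y_j\|\le N^{O(1)}\|g\|$, and the total contribution is at most $\epsilon\|g\|/2$. □

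## 4 Computing the optimal spectral radius

### 4.1 Damped spectral simplex method

The spectral simplex method replaces a row by a better one outright. We only increase the weight of the better row in a convex combination. Damping of a similar kind is used in conservative policy iteration [15]. We also replace the Perron vector by one step of inverse iteration with shift $\lambda$. Its right-hand side favors the rows that currently have little influence.

> **Input:** $\lambda>0$. Set $w_a=1$ for all $a\in J$.
>
> **Iteration:**
>
> 1. Form the matrix $A$ with rows $\sum_{a\in J_i}w_af_a\big/\sum_{a\in J_i}w_a$.
> 2. Solve $(\lambda I-A)^Td=e$. If there is no positive solution, ABORT.
> 3. Solve $(\lambda I-A)v=(\nu_1/d_1,\dots,\nu_n/d_n)$.
> 4. If $\langle f_a,v\rangle<\lambda v_{i(a)}$ for all $a$, STOP. Otherwise choose any $a$ violating this inequality and multiply $w_a$ by $1+\frac1{200N}$.
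>
> (4.1)

If $d>0$, then $\rho(A)<\lambda$ and $v>0$. Thus STOP certifies $\rho^*<\lambda$ by Lemma 1. We call a change of weight a *pivot*. It alters a single row of $A$.

**Theorem 2** *Let $\mathcal M$ be any finite product family and $\lambda>\rho^*$. Put*
$$
\Gamma=\max_{A\in\operatorname{Conv}\mathcal M}\lambda\,\langle e,(\lambda I-A)^{-1}e\rangle .
$$
*Whatever choices are made in Step 4, method (4.1) reaches STOP after at most $400N^2\ln(N\Gamma)$ pivots.*

**Proof:**
By [19, Theorem 4], for each $\lambda'>\rho^*$ there is $u>0$ with $F^*(u)\le\lambda'u$. Hence $\rho(A)\le\rho^*$ on $\operatorname{Conv}\mathcal M$, and the method never aborts. Put
$$
g_a=\lambda e_{i(a)}-f_a,\qquad x_a=\frac{d_{i(a)}w_a}{\sum_{b\in J_{i(a)}}w_b},\qquad \Phi=\sum_{a}\ln x_a .
$$
The vector $x$ is the unique solution of $\sum_ax_ag_a=e$ that is proportional to $w$ on each class. Initially $x_a\ge1/(\lambda N)$, and always $x_a\le\Gamma/\lambda$. So $\Phi$ can increase by at most $N\ln(N\Gamma)$. We show that every pivot increases it by at least $1/(400N)$.

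The rows $z_a=x_ag_a$ form a split M-matrix with aggregate $L=\operatorname{diag}(d)(\lambda I-A)$, and $v=L^{-1}\nu$. Let $a\in J_i$ be the chosen index, and let $r$ be row $a$ of $ZL^{-1}$. By Theorem 1, $|r_j|\le8$.

Put $\xi_a=1-r_i$ and $\xi_b=-r_{i(b)}$ for $b\ne a$. Then $|\xi_b|\le9$ for all $b$, and
$$
\sum_b\xi_bx_bg_b=z_a-L^Tr=0,\qquad \sum_b\xi_b=1-\langle r,\nu\rangle=1-x_a\langle g_a,v\rangle\ge1 .
$$
Let $t=1/(200N+r_i)$. Then $(1+t\xi_a)/(1-tr_i)=1+\frac1{200N}$. By uniqueness, the new vector $x$ has entries $x_b(1+t\xi_b)$. Since $\frac1{208N}\le t\le\frac1{192N}$ and $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, the increase of $\Phi$ is at least
$$
t-81Nt^2\ge\frac1{400N}. \qquad\square
$$

**Corollary 2** *Let $\mu=\max_a\langle f_a,e\rangle$ and $0<\epsilon<\mu$. For any finite product family, bisection with method (4.1) finds $\rho^*$ with absolute error at most $\epsilon$ in $O(nN^2\ln^2(2N\mu/\epsilon))$ pivots.*

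**Proof:**
We have $\rho^*\in[0,\mu]$. Let $\rho^*+\epsilon/2\le\lambda\le\mu$. Then $\det(\lambda I-A)\ge(\epsilon/2)^n$, and all cofactors are at most $(2\mu)^{n-1}$ in modulus. Thus $\Gamma\le n^2(4\mu/\epsilon)^n$.

Run (4.1) with the corresponding limit on the number of pivots. STOP proves $\rho^*<\lambda$, and any other outcome proves $\rho^*>\lambda-\epsilon/2$. □

### 4.2 Lower level: following the central path

Theorem 2 used only minors of order one. We now use all of them. In this subsection the trial value $\lambda$ is scaled to one, $g_a=e_{i(a)}-f_a$, and $\chi=1$ for maximization, $\chi=-1$ for minimization.

**Proposition 1** *There is a randomized method which, given $\kappa\ge2$, $\epsilon$ and $\delta$, performs $\tilde O(Nm)$ operations and either fails or returns $v>0$ with*
$$
\chi\langle g_a,v\rangle\ge-\epsilon\,v_{i(a)}\qquad\forall a\in J. \tag{4.2}
$$
*It fails with probability at most $\delta$ if there exists $u$ with*
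$$
u\in[1/\kappa,1]^n,\qquad \chi\langle g_a,u\rangle\ge0\qquad\forall a\in J. \tag{4.3}
$$

**Proof:**
We check the output directly, and declare failure if the check does not pass, the computation breaks down, or the limit on operations is exceeded. So we may assume (4.3).

We may also assume that all entries of the $f_a$ are at most $\kappa$. For $\chi=1$ this follows from (4.3). For $\chi=-1$, truncating the entries at $\kappa$ preserves (4.3) and only strengthens (4.2). Thus $\|g_a\|_1\le2n\kappa$. In this proof, "polynomial" means polynomial in $N\kappa/\epsilon$.

*1. The scheme.* We use standard short-step path following [18, 23]. Let $s=s(v,\tau)\in\mathbb R^{3N}$ have, for each $a\in J$, the three entries
$$
\tau+\chi\langle g_a,v\rangle,\qquad v_{i(a)},\qquad 1-v_{i(a)} .
$$
Write $s=Cv+\tau b+c$ and $S=\operatorname{diag}(s)$. The corresponding entries of a dual vector $y$ are denoted by $x_a,p_a,q_a$, so that
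$$
C^Ty=\chi\sum_ax_ag_a+\sum_a(p_a-q_a)e_{i(a)},\qquad \langle b,y\rangle=\sum_ax_a .
$$
For $s>0$ and $t>0$, let $y$ minimize $\|Sy-e\|$ subject to $C^Ty=0$ and $\langle b,y\rangle=t$. Put $\xi=e-Sy$ and $B=S^{-1}[C,b]$. Then $\xi=Bh$, where $h$ solves the Newton system
$$
B^TBh=B^Te-(0,\dots,0,t)^T. \tag{4.4}
$$
We call $(v,\tau,t)$ *central* if $s>0$ and $\|\xi\|\le\frac15$. Fix a sufficiently small inverse polynomial $\eta\le\frac1{100}$, and put $\theta=1/(10\sqrt{3N})$.

> **Input:** Set $v=e/2$, $\tau=10nN\kappa$, $t=N/\tau$.
>
> **Iteration:**
>
> 1. If $\tau\le\epsilon/(5N\kappa)$, return $v$.
> 2. Find $\tilde h$ such that $\tilde\xi=B\tilde h$ satisfies $\|\tilde\xi-\xi\|\le\eta$.
> 3. Store $\tilde y=S^{-1}(e-\tilde\xi)$. Add $\tilde h$ to $(v,\tau)$ and multiply $t$ by $1+\theta$.
>
> (4.5)

The starting point is central. Indeed, the vector with entries
$$
x_a=\frac1\tau,\qquad q_a=2,\qquad p_a=2-\frac{\chi}{\tau\nu_{i(a)}}\sum_{a'\in J}(g_{a'})_{i(a)}
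$$
satisfies both constraints, and $\|Sy-e\|_1\le\sum_a\|g_a\|_1/\tau\le\frac15$. We store it as the initial $\tilde y$.

Centrality is preserved. The new slack is $s^+=S(e+\tilde\xi)>0$. With entrywise products,
$$
S^+y=(e+\tilde\xi)(e-\xi)=e-\xi^2+(\tilde\xi-\xi)(e-\xi).
$$
Hence $\|S^+y-e\|\le\frac1{25}+\frac65\eta\le0.052$. The vector $(1+\theta)y$ is feasible for the new $t$, and its residual is at most $0.052(1+\theta)+0.1<\frac15$.

*2. Termination and bounds.* Consider a central point with $\tau\ge0$. Since $C^Ty=0$, every $v'$ satisfies
$$
\langle y,s(v',\tau)\rangle=\langle y,s(v,\tau)\rangle\le3.6N .
$$
Also $Sy\ge0.8e$. Therefore $s(v,\tau)\ge s(v',\tau)/(5N)$ whenever $s(v',\tau)\ge0$. Taking $v'=0$ and $v'=u$, we obtain
$$
t\tau\le4N,\qquad \tau+\chi\langle g_a,v\rangle\ge\frac\tau{5N},\qquad 1-v_i\ge\frac1{5N},\qquad v_i\ge\frac1{5N\kappa}. \tag{4.6}
$$
By the first inequality, (4.5) stops after $O(\sqrt N\ln(N\kappa/\epsilon))$ iterations. At that moment $\chi\langle g_a,v\rangle>-\tau$. This gives (4.2) immediately if $\tau<0$, and by the last inequality of (4.6) otherwise.

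Before termination, (4.6) bounds all slacks above by a polynomial and below by an inverse polynomial. The matrix $[C,b]$ contains the rows $(e_i,0)$ and $(\chi g_a,1)$, so its singular values have such bounds too. Hence so do those of $B$. By block elimination of $\tau$, Step 2 reduces to solving two systems with the matrix
$$
H=C^TS^{-2}C
$$
to inverse polynomial accuracy.

Moreover, Step 3 gives $S^+\tilde y=e-\tilde\xi^2$ and $C^T\tilde y=C^TS^{-1}(\xi-\tilde\xi)$. So, for small $\eta$, at the beginning of every iteration we have
$$
\tfrac12e\le S\tilde y\le\tfrac32e,\qquad \|C^T\tilde y\|_\infty\le1 . \tag{4.7}
$$

*3. The Newton systems.* Let $x_a,p_a,q_a$ now be the entries of the stored $\tilde y$, and put $\omega_a=p_a+q_a$. By (4.7), $\omega_a\ge2$. Define a matrix $Z$ with two rows of class $i(a)$ for each $a\in J$:
$$
z_a=x_ag_a+3\omega_ae_{i(a)},\qquad z'_a=\omega_ae_{i(a)} .
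$$

We check the three conditions (2.1). The first is clear. For $\chi=1$, the second holds with the vector $u$ of (4.3), which the method does not need to know. For $\chi=-1$, it holds with the current $v$. Indeed, $\tau>0$ and (4.7) give
$$
x_a\langle g_a,v\rangle\ge-x_a\big(\tau-\langle g_a,v\rangle\big)\ge-\tfrac32,\qquad 3\omega_av_{i(a)}\ge\tfrac32 .
$$
For the third condition, (4.7) gives
$$
(L^Te)_j=\chi(C^T\tilde y)_j-\chi\sum_{a\in J_j}(p_a-q_a)+4\sum_{a\in J_j}\omega_a\ge3\sum_{a\in J_j}\omega_a-1\ge1 .
$$
Thus $Z$ is a split M-matrix. Its aggregate $L$ has $O(m)$ nonzero entries of polynomial size, so Lemma 2 applies to it.

For $h\in\mathbb R^n$, both $\|Zh\|^2$ and $\langle Hh,h\rangle$ agree, up to absolute constant factors, with
$$
\sum_a\big(x_a^2\langle g_a,h\rangle^2+\omega_a^2h_{i(a)}^2\big).
$$
For the first form this follows from the definition of $Z$, and for the second from (4.7).

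Let $P$ be the matrix of Corollary 1 for this $Z$, and put $R=S^{-1}CP^{-1}$. By the Courant–Fischer theorem, the singular values of $R$ and $ZP^{-1}$ agree up to absolute constant factors. So $R$ satisfies the conditions of Lemma 3, and
$$
H^{-1}=P^{-1}(R^TR)^{-1}P^{-T}.
$$
A product with $R$ or $R^T$ requires one system with $L$ or $L^T$ and $O(m)$ further operations. By Lemmas 2 and 3, one iteration of (4.5) costs $\tilde O(\sqrt N\,m+N^{3/2})=\tilde O(\sqrt N\,m)$.

There are $\tilde O(\sqrt N)$ iterations. We use fresh random bits in each call and divide $\delta$ among the calls. The total cost is $\tilde O(Nm)$. □

Up to a scaling of rows, $L$ has the form $D-A$ with $D$ diagonal and $A\in\operatorname{Conv}\mathcal M$. Thus the whole test solves only $\tilde O(N)$ sparse systems of the same type as those in a pivot of (4.1).

### 4.3 Upper level: the optimal value and an optimal matrix

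The optimal value is found by bisection. To recover a matrix, we also need to solve an inhomogeneous equation. Below, "opt" means $\max$ for $\chi=1$ and $\min$ for $\chi=-1$.

**Proposition 2** *Let numbers $r_a\ge1$ and $\kappa\ge2$ be given. Suppose that the equation*
$$
v_i=\operatorname*{opt}_{a\in J_i}\big(r_a+\langle f_a,v\rangle\big),\qquad i=1,\dots,n, \tag{4.8}
$$
*has a solution $\bar v\in[1,\kappa]^n$. Then, with probability at least $1-\delta$, a vector $v$ with $\|v-\bar v\|_\infty\le\epsilon$ can be found in $\tilde O(Nm)$ operations.*

**Proof:**
Put $\bar V=\langle e,\bar v\rangle\in[n,n\kappa]$. For a trial value $V$, add a coordinate with index $0$. Replace each $f_a$ by $(r_a,f_a)$, and let the new class contain the single vector $(0,e/V)$. If $\chi(V-\bar V)\ge0$, then $(1,\bar v)/\kappa$ satisfies (4.3) for this family.

Apply Proposition 1 with accuracy $\eta\le1/(2\kappa)$ and bisect on $V$. We obtain a successful test with $\chi(V-\bar V)\le\eta$. Normalize its output to $(1,v)$.

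Let $\chi=1$. Let $t=\min_jv_j/\bar v_j$ be attained at $i$, and let $a\in J_i$ attain the optimum in (4.8) for $\bar v$. By (4.2),
$$
(1+\eta)\,t\bar v_i\ge r_a+\langle f_a,v\rangle\ge r_a+t(\bar v_i-r_a).
$$
Hence $(1-t)r_a\le\eta t\kappa$, and so $v\ge(1-\eta\kappa)\bar v$. The new row gives $\langle e,v\rangle\le(1+\eta)(\bar V+\eta)$.

For $\chi=-1$, the same argument with $t=\max_jv_j/\bar v_j$ gives $(t-1)r_a\le\eta t\kappa$. Thus $v\le(1+2\eta\kappa)\bar v$, while $\langle e,v\rangle\ge(1-\eta)(\bar V-\eta)$.

In both cases, the entrywise bound and the opposite bound on the sum imply $\|v-\bar v\|_\infty=O(n\kappa^2\eta)$. It remains to take $\eta$ to be a small multiple of $\epsilon/(n\kappa^2)$. □

**Theorem 3** *Let a finite product family satisfy Assumption 1, and let $\rho$ be $\rho^*$ or $\rho_*$ accordingly. There is a randomized method which performs*
$$
Nm\,\ln^{O(1)}\!\big(N\kappa/(\epsilon\delta)\big)
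$$
*operations and finds, with probability at least $1-\delta$, a number $\tilde\rho$ and a matrix $A\in\mathcal M$ such that $|\tilde\rho-\rho|\le\epsilon\rho$ and $|\rho(A)-\rho|\le\epsilon\rho$.*

**Proof:**
Normalize $u$ so that its largest entry is one. Since $u\le e\le\kappa u$, the number $F(e)_1$ is within a factor $\kappa$ of $\rho$.

Apply Proposition 1 with accuracy $\epsilon'$ to the vectors $f_a/\lambda$. For maximization, the test succeeds with high probability if $\lambda\ge\rho$, and success implies $\rho\le(1+\epsilon')\lambda$. For minimization, it succeeds with high probability if $\lambda\le\rho$, and success implies $\rho\ge(1-\epsilon')\lambda$. So $O(\ln(\kappa/\epsilon'))$ bisection steps determine $\rho$ with relative error $O(\epsilon')$.

Put $\eta=\epsilon/(6n\kappa)$, and take $\epsilon'$ to be a small multiple of $\eta$. This gives $\tilde\rho$, and allows us to choose $\lambda$ with $\theta=1-\rho/\lambda\in[\eta,3\eta]$.

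The monotone continuous map $v\mapsto e+F(v)/\lambda$ sends the order interval $[u/\theta,\ \kappa u/\theta]$ into itself. Hence it has a fixed point $\bar v$ there, and $e\le\bar v\le(\kappa/\eta)e$. Apply Proposition 2 with accuracy $\zeta=\eta/(4\kappa)$. We obtain $v$ with $(1-\zeta)\bar v\le v\le(1+\zeta)\bar v$.

Choose $A\in\mathcal M$ with $Av=F(v)$. By monotonicity and homogeneity of $F$, we have $\|v-F(v)/\lambda-e\|_\infty\le2\zeta\|\bar v\|_\infty\le\frac12$. Thus
$$
\tfrac12e\le(I-A/\lambda)v\le\tfrac32e. \tag{4.9}
$$
For minimization, the left inequality and Lemma 1 give $\rho\le\rho(A)<\lambda\le(1+\epsilon)\rho$.

For maximization, put $G=\sum_{k\ge0}(A/\lambda)^k$. Since $(A^k)_{jj}\le\rho(A)^k$, we have $G_{jj}\le(1-\rho(A)/\lambda)^{-1}$. The $j$th column $g$ of $G$ satisfies $g=e_j+Ag/\lambda$. As $Au<\lambda u$, the ratio $g_i/u_i$ can be maximal only at $i=j$. Hence $G_{ij}\le\kappa G_{jj}$. The right inequality of (4.9) now gives
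$$
\frac1{4\eta}\le\frac{1-\zeta}{\theta}\le\|v\|_\infty\le\frac32\|Ge\|_\infty\le\frac{3n\kappa}{2\,(1-\rho(A)/\lambda)} .
$$
Therefore $\rho\ge\rho(A)\ge(1-6n\kappa\eta)\lambda\ge(1-\epsilon)\rho$. □

By [19, Theorem 4], the numbers $\rho^*$ and $\rho_*$ are the joint and the lower spectral radii of $\mathcal M$. Under Assumption 1, these are therefore computed within the same bound.

## 5 Application examples

### 5.1 Markov decision processes

Consider a process with $n$ states and action sets $J_1,\dots,J_n$. Action $a$ has a reward $c_a\in[0,1]$ and a transition distribution $P_a$. The discount factor is $\gamma\in(0,1)$. Here $N$ is the number of state-action pairs, and $m$ is $N$ plus the number of nonzero transition probabilities. No scaling assumption is needed in this case.

**Corollary 3** *For every such process, a deterministic policy that is $\epsilon$-optimal at every state can be found, with probability at least $1-\delta$, in*
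$$
Nm\,\ln^{O(1)}\frac{N}{(1-\gamma)\epsilon\delta}
$$
*operations.*

**Proof:**
Adding one to all rewards shifts the values of all policies by the same amount. The optimal value vector then solves (4.8) with $r_a=1+c_a$ and $f_a=\gamma P_a$, and it lies in $[1,2/(1-\gamma)]^n$.

Use Proposition 2 with accuracy $\zeta=(1-\gamma)\epsilon/2$, and take a policy that is greedy for the computed vector. Evaluated at the exact value vector, each chosen action is within $2\zeta$ of the optimum. Hence the policy loses at most $2\zeta/(1-\gamma)=\epsilon$. □

With a bounded number of actions per state and of successors per action, the cost is $n^2$ up to logarithms. The dependence on both the horizon and the accuracy is polylogarithmic.

### 5.2 The spectral radius of directed graphs

Problem 1 of [19] gives, for each vertex, a list of admissible sets of in-neighbors. It asks for the largest and the smallest spectral radius of a graph assembled from these lists. Suppose that there are $N$ sets in total, each of size at most $\Delta$, where $2\le\Delta\le n$. Suppose also that all admissible graphs are strongly connected, with diameter at most $D$.

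Let $u$ be the Perron vector of an optimal adjacency matrix $A$. If $A_{ij}=1$, then $u_j\le\rho u_i\le\Delta u_i$. Hence Assumption 1 holds with $\kappa=\Delta^D$. By Theorem 3, both extremal values, and graphs attaining them with relative accuracy $\epsilon$, can be found in
$$
N^2\Delta\,\big(D\ln(N/(\epsilon\delta))\big)^{O(1)}
$$
operations. For bounded degrees, bounded lists and polylogarithmic diameter, this is nearly quadratic in the number of vertices.
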